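# Robust synapses hold little information: the one-step recall of sparse correlated memories and its limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Associative networks are widely believed to retrieve only a bounded amount of information per synapse, whatever the learning rule. The evidence comes from random patterns and from special kinds of correlation. We study threshold networks with fixed connectivity, allowing any joint distribution of the memories and any real weights. Each synapse survives damage independently with probability $\rho$, and we count the information in spikes that are reliably recalled in one update. Suppose that activity is sufficiently sparse, that the recalled information is at least a fixed fraction of what uncorrelated patterns with that activity would carry, and that the logarithm of the number of memories is at most the mean number of surviving inputs per neuron. We prove that the network then retrieves $O(\ln\frac1{1-\rho})$ nats per synapse. For binary inputs and $C$ connections per neuron the bound is $O(\min\{\ln\frac1{1-\rho},\ln 2C\})$, and fully connected networks attain this order whenever $\rho C$ is large. In this setting the belief is therefore false for intact networks and true under any fixed amount of damage, with a constant that we do not determine. Under heavy damage the bound gives a rule-independent counterpart of a result of Kropff and Treves: the connectivity needed by a class of memories grows at least in proportion to its information.

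## 1 Introduction

A synaptic weight is a real number, yet very different models of associative memory retrieve similar, modest amounts of information from it. Kropff and Treves (2007) describe a limit of a fraction of a bit per synapse that no arrangement should be able to exceed, and note that it has never been fully proven. They also show, by a mean field analysis of one Hebbian rule with statistically independent neurons, that informative memories need more connections to survive random damage. They suggest that this should hold in any associative system that stores correlated patterns directly. Both statements concern all learning rules and all codes, so no calculation for a particular model can establish them.

Earlier results fix the statistics of the patterns or leave robustness aside. Cover (1965) obtained two bits per weight for unbiased outputs. For independent patterns of small activity $a$, Gardner (1988) found a capacity of $1/(2a\ln(1/a))$ patterns per connection, a scaling that Hebbian learning reaches (Tsodyks and Feigel'man, 1988). Later studies treated errors (Brunel et al., 1992), spatial correlations (Monasson, 1992), sparse targets with random inputs (Baldi and Vershynin, 2021) and noise during the recall of random associations (Zhang et al., 2021).

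Larger numbers arise in other settings. Counting all threshold functions gives many bits per weight (Baldi and Vershynin, 2018; Xie, 2026), but this involves exponentially many inputs whose outputs are almost entirely redundant. Knoblauch et al. (2010) obtain a logarithmic gain when the locations of the synapses are also learned. With graded inputs, neighborly polytopes (Gale, 1963) give an intact neuron unbounded information per weight for sparse outputs. To our knowledge, no earlier result bounds the information per synapse by a constant for sparse outputs, arbitrary correlations and unrestricted weights.

We prove such a bound for one-step recall under random damage, and show that its dependence on the amount of damage is optimal up to a constant factor. The limit on information and the fragility of informative memories turn out to be consequences of the same inequality.

### 1.1 The model

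There are $N$ neurons. Neuron $i$ receives synapses from a fixed set $\partial i$ of $C\ge1$ other neurons. The memories are patterns $\xi^1,\dots,\xi^p\in\{0,1\}^N$, and memory $\mu$ is tested with a cue $\zeta^\mu\in\mathbb R^N$. Taking $\zeta^\mu=\xi^\mu$ tests its stability. The patterns and cues have an **arbitrary joint distribution**, with correlations allowed both across neurons and across memories.

The weights $J_{ij}$ and thresholds $U_i$ are arbitrary real numbers. They may depend on all the patterns and cues, on other data, and on the expected level of damage.

### 1.2 Network damage in the model

Damage occurs after learning. For each $i$, the variables $c_{ij}\in\{0,1\}$, $j\in\partial i$, are independent with mean $\rho>0$, and they are independent of the patterns, cues, weights and thresholds. The probability that neuron $i$ responds to cue $\mu$ is

$$\pi_i^\mu=P_c\Big(\sum_{j\in\partial i}c_{ij}J_{ij}\zeta_j^\mu>U_i\Big).$$

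No independence between different $i$ is required. The model thus covers lost synapses, transmission failures and lost presynaptic neurons. It also covers an intact network given a random partial cue, for which $c_{ij}=c_j$.

A *spike* is a pair $(i,\mu)$ with $\xi_i^\mu=1$. It is *recalled* if

$$\pi_i^\mu\ge1-\frac{1-\rho}{100}.\tag{1}$$

In particular, a response probability of $0.995$ suffices whenever $\rho\le1/2$. Any part of any memory may fail to be recalled. Spurious responses are allowed, and enter through the mean output activity

$$a=\frac1{pN}\,E\sum_{i,\mu}\pi_i^\mu .$$

### 1.3 The information recalled

Correlations make spikes predictable. Let $X_i=(\zeta_j^\mu)_{j\in\partial i,\,\mu\le p}$ be all the inputs of neuron $i$, and define a conditional version of its popularity,

$$a_i^\mu=P\big(\xi_i^\mu=1\mid X_i,\xi_i^1,\dots,\xi_i^{\mu-1}\big).$$

The *recalled information* and the *nominal information*, in nats, are

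$$I=E\sum_{(i,\mu)\text{ recalled}}\ln\frac1{a_i^\mu},\qquad I_0=pNa\ln\frac ea .$$

For small $a$, $I_0$ is essentially the entropy of $p$ uncorrelated patterns with activity $a$.

If all spikes are recalled, the chain rule shows that $I$ equals $\sum_iH(\xi_i^1,\dots,\xi_i^p\mid X_i)$ up to at most one nat per spike. This sum is at least the entropy of the memories given the cues. For independent neurons and $\zeta=\xi$, it is the entropy of the whole dataset.

## 2 Results

### 2.1 A bound for every code and every learning rule

For $\rho<1$ put $\kappa=\ln\frac1{1-\rho}$. If the cues are binary, we also allow $\rho=1$ and use the smaller quantity

$$\kappa=\min\Big\{\ln\frac1{1-\rho},\ \ln 2C\Big\}.$$

Let

$$V=\kappa C+\ln 2p,\qquad W=NV .$$

For small $\rho$, the main term $\kappa NC$ of $W$ is about the number of surviving synapses.

**Theorem 1.** *There is an absolute constant $K$ such that every network of Section 1 satisfies*

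$$I\le K\,W\ln^2\!\Big(e+\frac{I_0}W\Big)+K\,pNa.\tag{2}$$

The last term allows a constant amount of information per output spike. Such a term is unavoidable, because a neuron that always fires recalls all its spikes. It is negligible against $I_0$ for sparse activity.

The theorem rests on a count for a single neuron. Fix inputs $x^1,\dots,x^p\in\mathbb R^C$. For weights $w$ and a threshold $U$, let $\pi_\mu=P_c(\sum_jc_jw_jx_j^\mu>U)$. For an integer $1\le S\le p$, let $\mathcal Y_S$ be the family of sets $Y\subseteq\{1,\dots,p\}$ for which some $(w,U)$ satisfies

$$\pi_\mu\ge1-\frac{1-\rho}{100}\quad\text{for all }\mu\in Y,\qquad \sum_{\mu=1}^p\pi_\mu\le S .$$

Write $\Phi(S)=S\ln(ep/S)$ and $\Lambda=\ln(e+\Phi(S)/V)$. Throughout, $O(\cdot)$ hides absolute constants.

**Proposition 2.** *For all inputs, $\ln|\mathcal Y_S|=O(V\Lambda^2+S)$.*

The proof is in *Methods*. The usual count of halfspaces gives $O(C\ln(e+p/C))$, which grows with $\ln(1/a)$ when $p$ is of order $C/a$. The intuition for the improvement is as follows. A neuron that seldom fires by mistake, despite damage, must keep most inputs far below threshold relative to the fluctuations that damage produces. Its weights then need only be known coarsely. The difficulty is that the appropriate precision varies over an unbounded range, from synapse to synapse and from pattern to pattern.

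*Proof of Theorem 1.* Fix $i$ and condition on $X_i$, which fixes the families $\mathcal Y_S$. For every fixed $Y$, successive conditioning gives $E\prod_{\mu\in Y}(\xi_i^\mu/a_i^\mu)\le1$, where $0/0=0$. Hence

$$E\sum_{S=1}^p\frac1{p|\mathcal Y_S|}\sum_{Y\in\mathcal Y_S}\prod_{\mu\in Y}\frac{\xi_i^\mu}{a_i^\mu}\le1 .$$

Let $s_i=\sum_\mu\pi_i^\mu$ and $S_i=\max\{1,\lceil s_i\rceil\}$. The set $Y_i$ of recalled spikes of neuron $i$ belongs to $\mathcal Y_{S_i}$. Keeping only this term and using Jensen's inequality,

$$E\sum_{\mu\in Y_i}\ln\frac1{a_i^\mu}\le\ln p+E\ln|\mathcal Y_{S_i}| .$$

The function $\Phi$ is increasing and concave on $[0,p]$, so $\Phi(S_i)\le\Phi(s_i)+\ln ep\le\Phi(s_i)+2V$. The function $\ln^2(e+x)$ is also increasing and concave for $x\ge0$. Apply Proposition 2 and average over $X_i$ and $i$. Since $s_i$ has average $pa$ and $\Phi(pa)/V=I_0/W$, Jensen's inequality gives (2). ∎

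### 2.2 Informative memories need more connections

**Corollary 3.** *Suppose that $I\ge\eta I_0$, where $0<\eta\le1$, and that activity is sparse enough for $\eta\ln(e/a)\ge2K$. Then, for an absolute constant $K'$,*

$$I\le K'N(\kappa C+\ln2p)\ln^2(e/\eta).$$

*If also $\rho\le1/2$, the mean number $\rho C$ of surviving connections per neuron satisfies*

$$\rho C+\ln2p\ \ge\ \frac{I/N}{2K'\ln^2(e/\eta)}.\tag{3}$$

*Proof.* The last term of (2) is at most $I/2$. Thus $x=I/W$ satisfies

$$x\le2K\ln^2(e+x/\eta)\le4K\ln^2(e+x)+4K\ln^2(1/\eta),$$

so $x=O(\ln^2(e/\eta))$. For $\rho\le1/2$ we have $\kappa\le2\rho$. ∎

Since $\rho\le\kappa$ whenever $C\ge2$, the term $\ln 2p$ only affects the constant if $\ln p\le\rho C$.

Equation (3) is a counterpart of the proportionality that Kropff and Treves found between minimal connectivity and their entropy $S_f$. Here Shannon information replaces $S_f$, and redundancy in the code changes the bound by only a squared logarithm. The corollary applies to any class of memories specified in advance, such as a semantic category, because the weights may depend on the other memories.

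Theorem 1 also shows that if $a\to0$ and $I_0/W\to\infty$, then $I/I_0\to0$. A damaged network may go on producing far more activity than its synapses can account for, but what it reliably recalls then carries a vanishing share of the nominal information.

### 2.3 The bound is attained at every level of damage

**Theorem 4.** *For every $a_0>0$ there is $c>0$ with the following property. Let $C=N-1$, $0<\rho\le1$ and $\rho C\ge1/c$. Then there are binary patterns and a network, with $\zeta=\xi$, in which every spike is recalled and*

$$a\le a_0,\qquad I\ge I_0/5,\qquad W\le2\kappa NC,\qquad I\ge c\,\kappa NC .$$

*The expected number of spurious spikes is an $O(a)$ fraction of the expected number of true ones. For $\rho=1$ the patterns are exact fixed points, and $I\ge cNC\ln2C$.*

If $a_0$ is a small absolute constant, these networks satisfy the hypotheses of Corollary 3. The optimal information per synapse in that regime is therefore of order $\kappa$.

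For the proof, write $\delta=1-\rho$, and let $\delta_0>0$ be sufficiently small in terms of $a_0$.

#### 2.3.1 Substantial damage: $\delta\ge\delta_0$

Here $\kappa\le\rho/\delta_0$, and an inhibitory version of the classical network of Willshaw et al. (1969) suffices. Take $p=\lfloor1/(2f^2)\rfloor$ patterns with independent entries of mean $f=8\ln(\rho C)/(\rho C)$. Set $J_{ij}=-1$ if $i$ and $j$ are never active together, $J_{ij}=0$ otherwise, and $U_i=-1/2$. Every spike is recalled with probability one.

Suppose that $\xi_i^\mu=0$. By Chernoff's bound, neuron $i$ has at most $1/f$ spikes, except with probability $e^{-1/(6f)}$. Given such a set of spikes, each other neuron independently inhibits $i$ in pattern $\mu$ with probability at least $\rho f(1-f)^{1/f}\ge\rho f/4$. For large $\rho C$, a spurious spike thus has probability at most

$$e^{-1/(6f)}+e^{-\rho fC/4}\le f^2 .$$

As $\rho C\to\infty$, we obtain $a\sim f$ and $I=pNf\ln(1/f)\sim I_0\sim\rho NC/16$. Also $\ln2p\le\kappa C$. This proves the theorem in this case.

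#### 2.3.2 Light or no damage: $\delta<\delta_0$

We use binary neurons to imitate graded ones. The device is the use of disjoint lines through a point to recover one symbol several times, as in the codes of Fazeli et al. (2015).

Choose a prime $q\in[q_0/2,q_0]$, where $q_0=\min\{\delta^{-1/8},\sqrt{N/18}\}$, and let $M=\lfloor q^{1/4}\rfloor$. Both are as large as we need, and $\ln M$ is of order $\kappa$.

Take $n_b=\lfloor N/(18q^2)\rfloor$ copies of the plane $\mathbb F_q^2$. Each point $P$ is a category with $M$ exemplars $(P,t)$, $1\le t\le M$. There are thus $p=n_bq^2M$ memories, ordered by category and then by $t$.

The network consists of *label* neurons and *feature* neurons. For every category $P$, each feature neuron independently chooses a uniformly random exemplar $t_P$, and fires in that exemplar only. Each plane has its own label neurons, which are silent for the memories of other planes:

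| Label neuron | Active in $(P,t)$ when | Weight onto a feature neuron |
|---|---|---|
| one for each point $P'$ | $P'=P$ | $-t_{P'}^2$ |
| one for each line $\ell$ with slope in $\{1,\dots,M\}$ | $P\in\ell$ and the slope is at most $t$ | $\sum_{P'\in\ell}2t_{P'}-2qM$ |
| a second one for each point $P'$ | $P'\ne P$ lies on an active line | $-2t_{P'}$ |
| one for each $t'\le M$ | $t'=t$ | $-t'^2$ |
| a pool of $8qM^2$ neurons | it is among the first $8qMt$ | $1/4$ |

There are at most $3q^2$ of these per plane, and at most $10qM^2$ are active at once. Add two further copies of each. Every copy receives weight $1$ from the other two and has threshold $1/2$, so it sustains its activity with probability $1-\delta^2$. The remaining neurons, at least $N/2$ in number, are the feature neurons, with threshold $-1/2$. All unspecified weights are zero.

The active lines meet only at $P$. In the intact network, the field of a feature neuron is therefore

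$$-t_P^2+(2t\,t_P-2qMt)-t^2+2qMt=-(t-t_P)^2 .$$

It exceeds the threshold exactly when $t=t_P$. Every pattern is a fixed point, and its features are recovered in one step from its label alone.

Only the pool has positive weights onto a feature neuron. Losing a feature spike thus requires the loss of two pool synapses, which has probability at most $(8qM^2\delta)^2\le\delta/100$. A spurious spike requires the loss of some active label synapse, which has probability at most $10qM^2\delta\le M^{-2}$. So all spikes are recalled, and $a\le2/M$.

A feature spike in exemplar $t$ has $a_i^\mu=1/(M-t+1)$. Its mean information is $\ln(M!)/M\ge\ln M-1$. Consequently

$$I\ge\tfrac12Nn_bq^2(\ln M-1),\qquad I_0\le2Nn_bq^2(\ln M+1).$$

Since $n_bq^2\ge N/36$ and $p\le N^2$, Theorem 4 follows. ∎

## 3 Discussion

The number of synapses alone does not limit a sparse memory to a constant amount of information per synapse. The intact network of Section 2.3.2 stores of order $C/a$ patterns, each with a fixed fraction of its nominal information. Under any fixed amount of damage, Corollary 3 restores the factor $\ln(1/a)$ in the denominator of the classical capacity, for all such sparse codes and all learning rules. The same holds for an intact network that completes random partial cues in one step. The logarithm can thus be read as the cost of robustness.

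A reliability requirement such as (1) is essential for graded cues. Place $M$ inputs on the unit circle, at angles between $30^\circ$ and $60^\circ$. Take two weights equal to the coordinates of one input, and a threshold just below $1$. The neuron responds to that input with probability $\rho^2$, and never to the others. Using $C/2$ disjoint pairs of synapses and large $M$, one obtains unbounded information per synapse at reliability $\rho^2$.

The results have several limits. We have not determined the constant, so we prove boundedness and not the literal value "a fraction of a bit". We do not know whether the squared logarithm in (2) can be removed. The theorem does not cover recall that takes many updates, or attractors displaced from the stored patterns, and it says little about dense codes. Finally, (3) is a necessary condition. It forces a sufficiently informative class of memories to fail under damage, but does not guarantee that an uninformative one survives.

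## 4 Methods

The proof of Proposition 2 repeatedly confines the recalled set to a smaller set of candidates, in the manner of the container method (Balogh et al., 2015; Saxton and Thomason, 2015). The idea of turning stability under noise into a short description appears in Arora et al. (2018), whose bounds depend on norms and margins. Here no such quantity is assumed bounded.

### 4.1 Counting and probability estimates

We use the following standard facts.

- A set of size $P$ has at most $(eP/s)^s$ subsets of size at most $s$, for $0<s\le P$.
- There are $\binom{n+D}{n}\le(e(1+D/n))^n$ vectors in $\mathbb Z_{\ge0}^n$ with sum at most $D$.
- Affine halfspaces of $\mathbb R^n$ cut out at most $\sum_{j\le n+1}\binom Pj$ subsets of $P$ points (Cover, 1965).
- A list of $Z\ge D$ polynomials of degree at most $4$ in $D$ real variables takes at most $(32eZ/D)^D$ sign vectors in $\{-,0,+\}^Z$ (Warren, 1968; Goldberg and Jerrum, 1995).

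The next lemma is the argument of Chow (1961). A version of it also counts the cells of tropical arrangements (Develin and Sturmfels, 2004).

**Lemma 5.** *Fix finitely many ordered finite lists of options, each option being a pair $(b,r)\in\mathbb Z_{\ge0}^d\times\mathbb R$. Given $\phi\in\mathbb R^d$, choose from each list the first option maximizing $\langle b,\phi\rangle+r$. The sum of the chosen vectors $b$ determines all the choices.*

*Proof.* Suppose that $\phi$ and $\phi'$ give the same sum. Adding the optimality inequalities at $\phi$ shows that the total of the offsets $r$ chosen at $\phi$ is at least the total chosen at $\phi'$. The reverse holds by symmetry. Thus all these inequalities are equalities, and in each list both choices are maximizers at both points. The tie-breaking rule makes them equal. ∎

**Lemma 6.** *Let the $c_j\in\{0,1\}$ be independent with mean $1-\delta$, where $0<\delta\le1/2$, and let $X=\sum_j(c_j-Ec_j)v_j$. Then $P(X\ge\delta\|v\|_2/8)\ge\delta/32$.*

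*Proof.* We may assume $v\neq0$. The variance is $\sigma^2=\delta(1-\delta)\|v\|_2^2$. Expanding the fourth moment gives

$$EX^4\le\max\Big\{3,\frac1{\delta(1-\delta)}\Big\}\sigma^4\le\frac{2\sigma^4}\delta .$$

By Hölder's inequality, $EX_+=E|X|/2\ge\sigma\sqrt{\delta/8}\ge\delta\|v\|_2/4$. The Paley–Zygmund inequality gives $P(X\ge EX_+/2)\ge(EX_+)^2/(4\sigma^2)\ge\delta/32$. ∎

### 4.2 Shrinking the set of candidates

In this section $0<\rho<1$ and $\kappa=\ln\frac1{1-\rho}$. The constant $K_1$ is absolute and sufficiently large.

**Lemma 7.** *Let $A\subseteq\{1,\dots,p\}$ have size $Se^L$, where $L\ge K_1(\kappa+\Lambda)$. There is a family of $e^{O(V)}$ subsets of $A$, each of size at most $Se^{0.6L}$, such that every $Y\in\mathcal Y_S$ contained in $A$ has at least $|Y|/20$ elements in one of them.*

We call the members of the family *containers*, and a realization of $(c_j)$ a *mask*. The proof occupies the rest of this section.

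#### 4.2.1 Reductions

Fix a witness $(w,U)$ for each of the finitely many sets $Y$. Raise each threshold slightly, and then perturb the inputs and weights. We may thus assume that all $x_j^\mu$ and $w_j$ are nonzero, without changing any response under any mask.

It suffices to construct a random family, always of size $e^{O(V)}$, that serves each fixed nonempty $Y$ with probability at least $1/8$. Indeed, $2^p(7/8)^{6p}<1$, so some union of $6p$ such families serves every $Y$, and $6p=e^{O(V)}$.

If $\rho\ge1/2$, put $n=C$ and $\delta=1-\rho$.

If $\rho<1/2$, perform the damage in two stages. First keep each input with probability $2\rho$, and let $n$ be the number kept. Then delete each with probability $\delta=1/2$. Condition on the first stage, and let $\pi_\mu$ now refer to the second. By Markov's inequality, each $\mu\in Y$ has $\pi_\mu\le63/64$ with probability at most $0.64$. Hence, with probability at least $1-0.64/0.9-0.02>1/4$, the following all hold:

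- $n\le200\rho C$;
- $\sum_\mu\pi_\mu\le100S$;
- a tenth of $Y$ has $\pi_\mu>63/64$.

On this event $n\ge1$, since otherwise all $\pi_\mu$ would be equal. Replace $Y$ by the part just described. If $n=0$ or $n>200\rho C$, use the empty family.

In both cases, with $k=\ln(1/\delta)$, we now have

$$\delta\le\tfrac12,\quad nk=O(V),\quad L\ge K_1k,\quad\sum_{\mu\in A}\pi_\mu\le100S,\quad\pi_\mu>1-\frac\delta{32}\ \ (\mu\in Y).$$

It remains to capture half of $Y$ with probability at least $1/2$. Set

$$m=\Big\lfloor\frac L{1000k}\Big\rfloor\ge4,\quad d=\Big\lceil\frac{200n}m\Big\rceil,\quad B=\big\lceil5(32/\delta)^{m+1}\big\rceil,\quad\lambda=\frac\delta{64},\quad h=\lambda\sqrt{\frac mL}.$$

Then $B\delta^{-m}\le\delta^{-10m}\le e^{0.01L}$. Since $L\le\ln p\le V$, we also have $dL=O(nk+L)=O(V)$. The function $d\ln(e+S/d)$ increases with $d$, and $\ln(e+SL/V)\le\Lambda\le L$. Therefore

$$d\ln\big(e+e^{O(L)}S/d\big)=O(V).\tag{4}$$

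Draw independent masks $c^1,\dots,c^B$ and independent exponential variables $\varepsilon_{lj}$ of mean one, for $l\le d$ and $j\le n$. The containers will depend on these variables, but not on $Y$ or its witness. An *item* is a pair $\alpha=(\mu,b)$ in $\Omega=A\times\{1,\dots,B\}$.

#### 4.2.2 Some masks give a margin

Write $v_j^\mu=w_jx_j^\mu$ and $\psi(z)=\min\{z^2,|z|\}$. For $\mu\in Y$, define a scale $\tau_\mu>0$ by

$$\sum_j\psi(v_j^\mu/\tau_\mu)=m .$$

Call the summands *masses*. The following grouping argument is in the spirit of Montgomery-Smith (1990).

Make a group of each coordinate with mass at least $1$. Collect the others into groups of mass in $[1,2)$, leaving a remainder of mass less than $1$. There are at most $m$ full groups. On each of them, the Euclidean norm of $v^\mu$ is at least $\tau_\mu/\sqrt2$ times its mass.

Lemma 6 applied to $-v^\mu$ shows that the mean field exceeds $U$, because $\pi_\mu>1-\delta/32$. Now apply the lemma to every group and to the remainder, and use $(m-1)/\sqrt2\ge m/2$. With probability at least $(\delta/32)^{m+1}$, a mask satisfies

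$$\sum_jc_jv_j^\mu>U+\frac{\delta m\tau_\mu}{16}.\tag{5}$$

So at least one of the $B$ masks satisfies (5), except with probability $e^{-5}$.

#### 4.2.3 Rounding each weight at its own scale

Draw $d$ independent uniform elements of $Y$, and sort them as $\nu_1\le\dots\le\nu_d$. Put $t_l=\tau_{\nu_l}$ and

$$s_j=\min_{l\le d}\frac{t_l\sqrt{\varepsilon_{lj}}}{|x_j^{\nu_l}|}.$$

Given the sample, $s_j^2$ is exponential with rate $\gamma_j=\sum_l(x_j^{\nu_l}/t_l)^2$. Thus $Es_j^2=1/\gamma_j$ and $E(1/s_j)\le2\sqrt{\gamma_j}$. Since $(\sum_lz_l^2)^{1/2}\le1+\sum_l\psi(z_l)$ for all real $z_l$,

$$E\sum_j\frac{|w_j|}{s_j}\le2(n+dm).\tag{6}$$

For $\mu\in Y$ let $\beta_\mu=\sum_j\min\{1,(s_jx_j^\mu/\tau_\mu)^2\}$. We bound it by a leave-one-out argument, as in Cohen et al. (2015). With $\omega_j=(x_j^\mu/\tau_\mu)^2$, the $j$th summand has conditional mean at most

$$\min\Big\{1,\frac{\omega_j}{\gamma_j}\Big\}\le\frac{2\omega_j}{\omega_j+\gamma_j}.$$

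If $\mu$ is a further uniform element of $Y$, exchangeability gives the last expression mean $2/(d+1)$. Hence

$$E\beta_\mu\le\frac{2n}{d+1}\le\frac m{100}.\tag{7}$$

For every $\mu\in A$, let $T_\mu$ be the set of the $\min\{m,n\}$ indices with the largest values of $s_j|x_j^\mu|$, breaking ties by a fixed ordering of the subsets. Put

$$\sigma_\mu^2=\sum_{j\notin T_\mu}(s_jx_j^\mu)^2 .$$

If $\mu\in Y$ and $\beta_\mu<m$, every index with $s_j|x_j^\mu|\ge\tau_\mu$ lies in $T_\mu$. In that case $\sigma_\mu^2\le m\tau_\mu^2$.

Round each $w_j$ independently, and without bias, to one of the two neighboring multiples of $hs_j$. Write the result as $\tilde w_j=hs_jz_j$, with $z_j\in\mathbb Z$. By Hoeffding's inequality, each item $(\mu,b)$ satisfies

$$\Big|\sum_{j\notin T_\mu}c_j^b(\tilde w_j-w_j)x_j^\mu\Big|\le h\sqrt L\,\sigma_\mu,\tag{8}$$

except with probability $2e^{-2L}$. For $\alpha=(\mu,b)$ define

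$$G_\alpha=\sum_{j\in T_\mu}(v_j^\mu)_+,\qquad g_\alpha=U-\sum_{j\notin T_\mu}c_j^b\tilde w_jx_j^\mu+h\sqrt L\,\sigma_\mu,$$

$$F=\{\alpha:G_\alpha>g_\alpha\},\qquad F^-=\{\alpha:(1-\lambda)G_\alpha>g_\alpha\}\subseteq F .$$

*The set $F$ is small.* Suppose that $\alpha\in F$ and (8) holds. Then the original neuron fires under the mask that agrees with $c^b$ outside $T_\mu$ and keeps exactly the positive terms inside it. The set $T_\mu$ is independent of the masks, and any prescribed values on it have probability at least $\delta^m$. This firing event therefore has probability at most $\delta^{-m}\pi_\mu$. It follows that

$$E|F|\le B\big(100S\delta^{-m}+2|A|e^{-2L}\big)\le102\,Se^{0.01L}.$$

*Most of $Y$ has an item in $F^-$.* Call $\mu\in Y$ good if $\beta_\mu<m$, some mask satisfies (5), and the first such mask satisfies (8). For the corresponding item,

$$G_\alpha-g_\alpha>\frac{\delta m\tau_\mu}{16}-2h\sqrt L\,\sigma_\mu\ge\frac{\delta m\tau_\mu}{32}.$$

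Also $|z|\le1+\psi(z)$ gives $G_\alpha\le2m\tau_\mu$. Hence $\alpha\in F^-$. By (7), the expected fraction of $Y$ that is not good is at most $0.01+e^{-5}+2e^{-2L}\le0.02$.

By (6) and Markov's inequality, the following three statements hold together with probability at least $1/2$:

$$\sum_j|z_j|\le n+\frac{20(n+dm)}h,\qquad|F|\le Se^{0.02L},\qquad\text{half of }Y\text{ has an item in }F^-.\tag{9}$$

#### 4.2.4 The discrete part of the description

We record four pieces of data and count their possible values.

1. The multiset $\{\nu_l\}$. There are at most $\binom{|A|+d}{d}=e^{O(V)}$ possibilities, by (4).
2. For each $j$, the first index $l(j)$ attaining the minimum in $s_j$. Given the first piece, Lemma 5 applies with $\phi_l=-\ln t_l$ and unit vectors $b$. There are at most $\binom{n+d}{d}=e^{O(V)}$ possibilities.
3. The sets $T_\mu$. Each $s_j$ is now a known positive multiple of $t_{l(j)}$. The set $T_\mu$ maximizes $\sum_{j\in T}\ln(s_j|x_j^\mu|)$ among sets $T$ of its size. Lemma 5 applies with $\phi_l=\ln t_l$ and $b_l=\#\{j\in T:l(j)=l\}$. There are at most $\binom{m|A|+d}{d}=e^{O(V)}$ possibilities, by (4).
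4. The signs of the $w_j$ and the integers $z_j$. We have $dm\le200n+m$ and $1/h=e^{O(k)}$. Under (9) there are $e^{O(nk+m)}=e^{O(V)}$ possibilities.

Fix such a record, and put $u_j=|w_j|>0$. Then

$$G_\alpha=\sum_ju_jy_{\alpha j},$$

where the coefficients $y_{\alpha j}\ge0$ are known, and at most $m$ of them are nonzero for each $\alpha$. Each $g_\alpha$ is a known linear form in $(t_1,\dots,t_d,U)$ plus the square root of a known nonnegative quadratic form.

It now suffices to construct, from the record alone, $e^{O(V)}$ subsets of $\Omega$ of size at most $Se^{0.6L}$, one of which contains $F^-$ whenever $|F|\le Se^{0.02L}$. Their projections onto $A$ will be the containers.

#### 4.2.5 Removing the real parameters

Say that $j$ *touches* $\alpha$ if $y_{\alpha j}>0$. At most $d$ indices touch more than $m|\Omega|/d$ items. For these indices, subtract $u_jy_{\alpha j}$ from both $G_\alpha$ and $g_\alpha$, regard $u_j$ as a further parameter of $g$, and set $y_{\alpha j}=0$. This leaves $F$ unchanged and can only enlarge $F^-$. The functions $g_\alpha$ keep their form and have at most $2d+1$ real parameters.

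Let $Q=\lceil4m/\lambda\rceil$. Consider the signs of all the $g_\alpha$ and of all the differences

$$\frac{i\,g_\alpha}{y_{\alpha j}}-\frac{i'g_{\alpha'}}{y_{\alpha'j}},\qquad0\le i,i'\le2Q,\quad j\text{ touches }\alpha\text{ and }\alpha'.$$

The number of these tests is at most

$$|\Omega|+\frac{(2Q+1)^2(m|\Omega|)^2}d\le d\,(e+S/d)^2e^{O(L)} .$$

Each tested expression has the form $\ell+\sqrt q-\sqrt{q'}$, with $\ell$ linear and $q,q'$ nonnegative quadratic forms. Its sign is determined by the signs of the five polynomials

$$\ell,\quad q-q',\quad qq',\quad\ell^2-q-q',\quad(\ell^2-q-q')^2-4qq'.$$

By Warren's bound and (4), there are $e^{O(V)}$ sign vectors. Fix one, together with a representative parameter value that realizes it. Write $g'_\alpha$ for the resulting numbers. The sign vector determines $F_0=F\cap\{\alpha:g_\alpha\le0\}$, because all $u_j$ are positive.

For each $j$, compare the lists $ig_\alpha/(Qy_{\alpha j})$ and $ig'_\alpha/(Qy_{\alpha j})$, indexed by $0\le i\le2Q$ and the items touched by $j$. They are ordered in the same way and, unless empty, both include zero. We can therefore choose $u'_j>0$ that exceeds an entry of the second list exactly when $u_j$ exceeds the corresponding entry of the first.

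For items with $g_\alpha>0$, define the linear function

$$\Sigma_\alpha(u')=\frac1{g'_\alpha}\sum_ju'_jy_{\alpha j}.$$

After truncation at $2$, corresponding terms of $\Sigma_\alpha(u')$ and $G_\alpha/g_\alpha$ differ by at most $1/Q$. Thus the two sums, truncated at $2$, differ by at most $m/Q\le\lambda/4$. Put

$$F'(u')=\{\alpha:g'_\alpha>0,\ \Sigma_\alpha(u')>1+\lambda/4\}.$$

We conclude that

$$F'(u')\subseteq F,\qquad\Sigma_\alpha(u')>1+\frac{3\lambda}4\quad\text{for }\alpha\in F^-\setminus F_0.\tag{10}$$

#### 4.2.6 Comparing a solution with other solutions

Keep the record and the sign vector fixed. Consider all positive $u$, and all parameter values with this sign vector, for which $|F|\le Se^{0.02L}$. For each resulting set $F^-$ choose one vector $u'$ satisfying (10). These vectors form a list $\mathcal U$ of length at most $2^{|\Omega|}$.

Let $R=\lceil e^{L/2}\rceil$. Draw $u^0,u^1,\dots,u^R$ independently and uniformly from $\mathcal U$, and put $\bar u=R^{-1}\sum_{i=1}^Ru^i$. Call $j$ *exceptional* if $u_j^0>R\bar u_j$. By symmetry, this has probability at most $1/(R+1)$. For a nonexceptional $j$,

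$$\frac{u_j^0}{\bar u_j}\le\frac{2Ru_j^0}{\sum_{i=0}^Ru_j^i},$$

and the right-hand side has mean at most $2$. So, with probability at least $1/2$, the exceptional indices touch at most $4m|\Omega|/R$ items and

$$\sum_{j\text{ nonexceptional}}\frac{u_j^0}{\bar u_j}\le8n .$$

Fix $u^1,\dots,u^R$ for which these two properties hold for at least half of the choices of $u^0$.

Given such a $u^0$, round each nonexceptional coordinate down to a multiple of $\lambda\bar u_j/4$, and set the others to zero. Call the result $\underline u$. Form the set

$$F_0\ \cup\ \bigcup_{i=1}^RF'(u^i)\ \cup\ F'(\underline u)\ \cup\ \{\text{items touched by an exceptional index}\}.\tag{11}$$

This set contains the $F^-$ associated with $u^0$. Indeed, let $\alpha\in F^-$ lie outside the first, second and fourth parts. Then $\Sigma_\alpha(\bar u)\le1+\lambda/4\le2$, so (10) gives

$$\Sigma_\alpha(\underline u)\ge\Sigma_\alpha(u^0)-\frac\lambda4\Sigma_\alpha(\bar u)>1+\frac\lambda4 .$$

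Since $F'(\underline u)\subseteq F'(u^0)$, the size of (11) is at most

$$(R+2)Se^{0.02L}+\frac{4mBSe^L}R\le Se^{0.6L}.$$

The set (11) is determined by the exceptional indices and by $n$ nonnegative integers with sum at most $32n/\lambda$. There are $e^{O(nk)}=e^{O(V)}$ possibilities.

Remove the half of $\mathcal U$ that has been served, and repeat. The list is exhausted after at most $|\Omega|+1=e^{O(V)}$ repetitions. Taking the union over all records and sign vectors, and using (9), proves Lemma 7. ∎

### 4.3 Proof of Proposition 2

#### 4.3.1 Binary inputs with almost no damage

Suppose that the inputs are binary and $1-\rho\le1/(2C)$, so that $\kappa=\ln2C$. With probability at least $1/2$ no synapse is lost. Hence every $Y\in\mathcal Y_S$ is contained in the firing set of an intact neuron, and that set has at most $2S$ elements.

Apply Lemma 5 with $\phi=(w,-U)$. The two options for pattern $\mu$ are $b=0$ and $b=(x^\mu,1)$, in that order, both with $r=0$. There are at most $(2S+1)^{C+1}$ such firing sets. Thus

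$$\ln|\mathcal Y_S|\le(C+1)\ln(2S+1)+2S\le(C+1)\ln(C+1)+4S=O(V+S).$$

#### 4.3.2 The general case

In all other cases $\kappa=\ln\frac1{1-\rho}$. The family $\mathcal Y_S$ is closed under taking subsets, and its members have at most $2S$ elements. We count the descriptions of a member $Y$. Let $r=\lceil100\Lambda\rceil$, and start with $A=\{1,\dots,p\}$.

*Shrinking.* Write $|A|=Se^L$. As long as $L\ge K_1(\kappa+\Lambda)$ and $SL>V$, apply Lemma 7 a total of $r$ times, each time to the part of $Y\cap A$ not yet covered. Replace $A$ by the union of the $r$ containers. Its size is at most $rSe^{0.6L}\le Se^{0.7L}$.

Initially $SL\le\Phi(S)$, so there are at most $4\Lambda$ rounds. Naming all the containers involves $e^{O(V\Lambda^2)}$ choices. The number of elements of $Y$ left out is at most

$$4\Lambda\cdot2S(0.95)^r\le Se^{-\Lambda}.$$

We name these elements directly. The logarithm of the number of subsets of $\{1,\dots,p\}$ with at most $Se^{-\Lambda}$ elements is at most

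$$e^{-\Lambda}\Phi(S)+\Lambda e^{-\Lambda}S\le V+S.\tag{12}$$

*First way of stopping: $SL\le V$.* There are $e^{O(V+S)}$ subsets of $A$ of size at most $2S$, which completes the description.

*Second way of stopping: $SL>V$ and $L<K_1(\kappa+\Lambda)$.* Let $Y'\in\mathcal Y_S$ be contained in $A$, and draw one mask with survival probability $\rho$. With probability at least $1/2$, at most $10\rho C$ synapses survive, at most $10S$ patterns fire, and these include half of $Y'$. As in Section 4.2.1, a fixed list of $O(p)$ masks serves every $Y'$.

Put $n'=10\rho C+1$. Then $n'=O(V)$ and $n'\kappa=O(V)$. For each mask with at most $10\rho C$ survivors, the halfspace count bounds the logarithm of the number of firing sets in $A$ by

$$O\big(n'(1+L)+n'\ln(e+S/n')\big)=O(V\Lambda).$$

Use $r$ such firing sets successively, each covering at least half of what remains of $Y\cap A$. Naming them involves $e^{O(V\Lambda^2)}$ choices. At step $j=0,1,\dots$, also name the newly covered elements of $Y$. They are at most $2^{1-j}S$ elements of a set of size at most $10S$. The total logarithmic cost of this is

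$$\sum_{j\ge0}O\big((j+1)2^{-j}S\big)=O(S).$$

At most $2^{1-r}S\le Se^{-\Lambda}$ elements remain, and we name them using (12).

Every $Y\in\mathcal Y_S$ is thus determined by one of $e^{O(V\Lambda^2+S)}$ descriptions. ∎
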